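\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}

\title{\LARGE \bf
An Elementary Proof of the Cubic Wasserstein Gap Bound for Gaussian Mixture Flow Matching
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the kinetic cost of moving one Gaussian to another while interpolating the mean and covariance linearly. Rostami, Laleg-Kirati, and Tembine proposed this cost as a surrogate for the squared Wasserstein distance and proved an explicit cubic error bound for nearby commuting covariances. Their proof uses a matrix power series and a contour estimate for the third derivative of the matrix square root. We give a proof of a few lines that uses no expansion. In a common eigenbasis, both costs are built from fractions with the same numerator, and the denominators lie in the same interval. The resulting estimate holds for all commuting pairs and implies the original bound with a smaller constant. Second-order agreement and a path-splitting bound follow from it as well.
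\end{abstract}

\section{Introduction}

Flow matching moves one distribution to another along a prescribed path of densities \cite{lipman2023}. The kinetic energy of such a flow is at least the squared $2$-Wasserstein distance between its endpoints \cite{benamou2000}, and the excess measures how far the flow is from optimal. For Gaussian endpoints the distance has a closed form \cite{takatsu2011,bhatia2019}, which supplies a benchmark for each pair of components in a flow between Gaussian mixtures.

The closest work to ours is \emph{An Explicit Surrogate for Gaussian Mixture Flow Matching with Wasserstein Gap Bounds} by Rostami, Laleg-Kirati, and Tembine \cite{rostami2026}. They assign to each component pair the kinetic cost $C$ of a linear path of means and covariances. Their main theorem \cite[Thm.~2]{rostami2026} bounds $|C-W_2^2|$ by an explicit multiple of the cubed covariance displacement, provided the covariances commute and are close. Its proof, the only earlier one we know, expands both costs to second order and estimates the two remainders separately. One estimate uses the series of the matrix logarithm. The other combines Taylor's theorem, a resolvent integral for the third Fr\'echet derivative of the square root, and spectral bounds along the path.

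Our argument compares the costs themselves. Simultaneous diagonalization, which is noted in \cite[App.~C]{rostami2026} but is not used there to obtain the constants, leaves one pair of variances $a,b$ at a time. The comparison then rests on a single observation: both $4((1-t)a+tb)$, for $0\le t\le1$, and $(\sqrt a+\sqrt b)^2$ lie between $4a$ and $4b$.

The scalar quantities involved are classical. They correspond to the logarithmic mean and the power mean of order $1/2$, for which finer comparisons are known \cite{carlson1972,lin1974}. Their sums have the form of the Jeffreys and Hellinger divergences, compared in \cite{taneja2005}. We claim no new scalar inequality, and the proof uses none of these results. The paper makes three contributions:

\begin{enumerate}
\item We bound the gap for every commuting pair, with no locality assumption.
\item We deduce the full cubic bound of \cite{rostami2026}, including both of its remainder estimates, with a smaller constant.
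\item We recover the second-order expansions of \cite{rostami2026} and obtain a path-splitting bound for any number of segments.
\end{enumerate}

\paragraph*{Organization of the paper}
Section~II defines the costs. Sections~III and~IV prove Theorems~\ref{thm:interval} and~\ref{thm:cubic}, which together form the whole proof of the cubic bound. Section~V treats path splitting, Section~VI examines the exponent and the commuting assumption, and Section~VII concludes. The appendix concerns supplementary statements only.

\paragraph*{Notation}
Table~\ref{tab:notation} lists the symbols. Covariances are symmetric positive definite $d\times d$ matrices. Every statement concerns one pair of mixture components, so we drop the indices $i,j$ of \cite{rostami2026}.

\begin{table}[!t]
\centering
\caption{Symbols for one component pair.}
\label{tab:notation}
\begin{tabular}{p{0.22\linewidth} p{0.68\linewidth}}
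\toprule
\textbf{Symbol} & \textbf{Meaning} \\
\midrule
$\mu_0,\mu_1$ & endpoint means \\
$\Sigma_0,\Sigma_1$ & endpoint covariances \\
$\Delta\mu,\Delta\Sigma$ & $\mu_1-\mu_0$ and $\Sigma_1-\Sigma_0$ \\
$\|\cdot\|$ & Euclidean norm or its induced operator norm \\
$m_0,M_0$ & least and greatest eigenvalues of $\Sigma_0$ \\
$\kappa$ & $M_0/m_0$ \\
$\hat\rho$ & $\|\Sigma_0^{-1/2}\Delta\Sigma\,\Sigma_0^{-1/2}\|$ \\
$\preceq$ & positive semidefinite order \\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}

\subsection{The linear path and its kinetic cost}

For $t\in[0,1]$, put $\mu_t=\mu_0+t\Delta\mu$ and $\Sigma_t=\Sigma_0+t\Delta\Sigma$, and let $X_t\sim\mathcal N(\mu_t,\Sigma_t)$. The surrogate of \cite{rostami2026} is defined by
\[
\begin{aligned}
C&=\int_0^1\mathbb E\|v(t,X_t)\|^2\,dt,\\
v(t,x)&=\Delta\mu+\tfrac12\Delta\Sigma\,\Sigma_t^{-1}(x-\mu_t).
\end{aligned}
\]
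The vector $v(t,X_t)$ has mean $\Delta\mu$ and covariance $\frac14\Delta\Sigma\,\Sigma_t^{-1}\Delta\Sigma$, so
\begin{equation}
C=\|\Delta\mu\|^2+\frac14\int_0^1\Tr(\Delta\Sigma\,\Sigma_t^{-1}\Delta\Sigma)\,dt.
\label{eq:C}
\end{equation}

\subsection{The exact cost and the quadratic proxy}

As in \cite{rostami2026}, we start from the standard formula \cite{takatsu2011,bhatia2019} for the squared distance between $\mathcal N(\mu_0,\Sigma_0)$ and $\mathcal N(\mu_1,\Sigma_1)$:
\begin{equation}
\begin{aligned}
W_2^2={}&\|\Delta\mu\|^2+\Tr\Sigma_0+\Tr\Sigma_1\\
&-2\Tr\big((\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2})^{1/2}\big).
\end{aligned}
\label{eq:W}
\end{equation}
The quadratic proxy of \cite{rostami2026} is
\begin{equation}
Q=\tfrac14\Tr(\Delta\Sigma\,\Sigma_0^{-1}\Delta\Sigma).
\label{eq:Q}
\end{equation}
We do not need $Q$ to bound the gap. We include it because the same argument covers it.

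\section{How Far Apart Can the Two Costs Be?}

If $\Sigma_0$ commutes with $\Delta\Sigma$, then $\Sigma_0$ and $\Sigma_1$ have a common orthonormal eigenbasis. Let $a_k>0$ and $b_k>0$ be their respective eigenvalues on the $k$th basis vector, and put $\delta_k=b_k-a_k$.

\begin{theorem}[Gap bound for all commuting pairs]
\label{thm:interval}
Suppose that $\Sigma_0$ commutes with $\Delta\Sigma$. Then any two of $C$, $W_2^2$, and $\|\Delta\mu\|^2+Q$ differ by at most
\begin{equation}
E:=\sum_{k=1}^d\frac{|\delta_k|^3}{4a_kb_k}.
\label{eq:E}
\end{equation}
\end{theorem}

\begin{proof}
Evaluate the traces \eqref{eq:C}--\eqref{eq:Q} in the common eigenbasis. Apart from the shared term $\|\Delta\mu\|^2$, the three numbers are the sums over $k$ of
\begin{equation}
\begin{aligned}
c_k&=\int_0^1\frac{\delta_k^2}{4(a_k+t\delta_k)}\,dt,\\
w_k&=\big(\sqrt{b_k}-\sqrt{a_k}\big)^2=\frac{\delta_k^2}{(\sqrt{a_k}+\sqrt{b_k})^2},\\
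q_k&=\frac{\delta_k^2}{4a_k}.
\end{aligned}
\label{eq:scalar}
\end{equation}
Every denominator lies between $4a_k$ and $4b_k$. Hence $c_k$, $w_k$, and $q_k$ all lie in the closed interval with endpoints $\delta_k^2/(4a_k)$ and $\delta_k^2/(4b_k)$. Its length is
\begin{equation}
\frac{\delta_k^2}{4}\left|\frac1{a_k}-\frac1{b_k}\right|=\frac{|\delta_k|^3}{4a_kb_k}.
\label{eq:length}
\end{equation}
Summing over $k$ proves the claim.
\end{proof}

\section{The Cubic Bound for $\hat\rho<1$}

The constants in \cite[Thm.~2]{rostami2026} are
\[
\begin{aligned}
B_C&=\frac{3d}{4}\,\frac{M_0}{m_0^3(1-\hat\rho)},\\
B_W&=16\sqrt2\,d\,\frac{M_0^6(1+\hat\rho)^{3/2}}{m_0^8(1-\hat\rho)^4}.
\end{aligned}
\]
That theorem is the inequality between the first and last members of \eqref{eq:cubic} below, under the same hypotheses.

\begin{theorem}[Cubic gap bound]
\label{thm:cubic}
Suppose that $\Sigma_0$ commutes with $\Delta\Sigma$ and that $\hat\rho<1$. Put
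\[
B:=\frac{d}{4m_0^2(1-\hat\rho)}.
\]
Then
\begin{equation}
|C-W_2^2|\le B\|\Delta\Sigma\|^3\le(B_C+B_W)\|\Delta\Sigma\|^3.
\label{eq:cubic}
\end{equation}
\end{theorem}

\begin{proof}
In the common eigenbasis, $\hat\rho=\max_k|\delta_k|/a_k$. Thus $a_k\ge m_0$, $b_k\ge(1-\hat\rho)m_0$, and $|\delta_k|\le\|\Delta\Sigma\|$. These give $E\le B\|\Delta\Sigma\|^3$, so Theorem~\ref{thm:interval} yields the first inequality. The second holds because $B_C=3\kappa B\ge B$.
\end{proof}

\begin{remark}
The same proof bounds both $|C-\|\Delta\mu\|^2-Q|$ and $|W_2^2-\|\Delta\mu\|^2-Q|$ by $B\|\Delta\Sigma\|^3$. Since
\[
B_W=64\sqrt2\,\kappa^6\,\frac{(1+\hat\rho)^{3/2}}{(1-\hat\rho)^3}\,B>90\,\kappa^6B,
\]
this recovers each of the two remainder estimates in \cite[App.~D]{rostami2026}. It also shows that $B$ improves on $B_C+B_W$ by a factor greater than $90\kappa^6$.
\end{remark}

Measuring the displacement by $\hat\rho$ gives the expansions of \cite[Thm.~1]{rostami2026}, with an explicit remainder.

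\begin{corollary}[Second-order agreement]
\label{cor:second}
Let $\hat\rho<1$. Then
\begin{equation}
\big|C-\|\Delta\mu\|^2-Q\big|\le\frac{\hat\rho^3\Tr\Sigma_0}{4(1-\hat\rho)}.
\label{eq:second}
\end{equation}
If in addition $\Sigma_0$ commutes with $\Delta\Sigma$, the right side also bounds $|W_2^2-\|\Delta\mu\|^2-Q|$ and $|C-W_2^2|$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:second}.
\end{proof}

\section{Path Splitting via Telescoping}

In \cite[Prop.~1]{rostami2026}, the path is cut into segments short enough to be local, and the segment gaps are added. Theorem~\ref{thm:interval} controls this sum for segments of any length. For $0\le n<N$, let $G_n$ be the value of $|C-W_2^2|$ for the endpoint covariances $\Sigma_{n/N}$ and $\Sigma_{(n+1)/N}$.

\begin{proposition}[Accumulated gap]
\label{prop:split}
If $\Sigma_0$ commutes with $\Delta\Sigma$, then for every $N\ge1$,
\[
\sum_{n=0}^{N-1}G_n\le\frac{E}{N^2}.
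\]
\end{proposition}

\begin{proof}
Each $\Sigma_{n/N}$ is diagonal in the common eigenbasis, with entries $a_{k,n}=a_k+n\delta_k/N>0$. By Theorem~\ref{thm:interval} and \eqref{eq:length},
\[
G_n\le\sum_{k=1}^d\frac{\delta_k^2}{4N^2}\left|\frac1{a_{k,n}}-\frac1{a_{k,n+1}}\right|.
\]
Since $a_{k,n}$ is monotone in $n$, the absolute differences add up to $|1/a_k-1/b_k|$.
\end{proof}

\section{Scope of the Estimate}

Two further facts show how much the cubic bound says. For commuting pairs the true gap is of fourth order, and without commutation it can be of second order.

\begin{proposition}[Order of the gap]
\label{prop:order}
\mbox{}
\begin{enumerate}
\item Suppose that $\Sigma_0$ commutes with $\Delta\Sigma$, and put $s_k=\sqrt{a_k}+\sqrt{b_k}$. Then
\[
\sum_{k=1}^d\frac{\delta_k^4}{3s_k^6}\le C-W_2^2\le\sum_{k=1}^d\frac{\delta_k^4}{12s_k^4\sqrt{a_kb_k}}.
\]
\item For the pair
\[
\Sigma_0=\begin{pmatrix}1&0\\0&4\end{pmatrix},\qquad
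\Sigma_1=\begin{pmatrix}1&\varepsilon\\\varepsilon&4\end{pmatrix},
\]
we have $C-W_2^2=\frac9{80}\varepsilon^2+O(|\varepsilon|^3)$ as $\varepsilon\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:order}.
\end{proof}

Fourth-order behavior is known in the language of divergences. When the $a_k$ and the $b_k$ each sum to one, $C-W_2^2$ is twice the difference $D_{Jh}$ studied by Taneja \cite[Thm.~5.1]{taneja2005}, who also records related quartic bounds of Dragomir et al.\ \cite[eqs.~(3.22)--(3.24)]{taneja2005}. Part~2 shows that the commuting assumption cannot be deleted from Theorem~\ref{thm:cubic}.

\section{Conclusion}

For commuting covariances, the surrogate and exact costs in each eigendirection lie in one interval, whose length is cubic in the change of variance. Adding these lengths proves the gap bound of \cite{rostami2026} with a smaller constant. The condition $\hat\rho<1$ enters only at the end, as a lower bound on the target variances.

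\appendix

\subsection{Proof of Corollary~\ref{cor:second}}
\label{app:second}

In the commuting case, substitute $|\delta_k|\le\hat\rho a_k$ and $b_k\ge(1-\hat\rho)a_k$ into \eqref{eq:E}. This shows that $E$ is at most the right side of \eqref{eq:second}, and Theorem~\ref{thm:interval} gives all three bounds.

It remains to prove \eqref{eq:second} without commutation. Put $Z=\Sigma_0^{-1/2}\Delta\Sigma\,\Sigma_0^{-1/2}$, so that $\|Z\|=\hat\rho$. From $\Sigma_t=\Sigma_0^{1/2}(I+tZ)\Sigma_0^{1/2}$ we get
\[
\frac{\Sigma_0^{-1}}{1+\hat\rho}\preceq\Sigma_t^{-1}\preceq\frac{\Sigma_0^{-1}}{1-\hat\rho}.
\]
By \eqref{eq:C}, $C-\|\Delta\mu\|^2$ therefore lies between $Q/(1+\hat\rho)$ and $Q/(1-\hat\rho)$, so its distance from $Q$ is at most $\hat\rho Q/(1-\hat\rho)$. Finally,
\[
Q=\tfrac14\Tr(\Sigma_0^{1/2}Z^2\Sigma_0^{1/2})\le\tfrac14\hat\rho^2\Tr\Sigma_0,
\]
which gives \eqref{eq:second}.
\hfill$\square$

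\subsection{Proof of Proposition~\ref{prop:order}}
\label{app:order}

\subsubsection{Commuting pairs}

Fix $k$ and omit it from the notation. Put
\[
u=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}=\frac{\delta}{s^2}\in(-1,1).
\]
By \eqref{eq:scalar}, $c=\frac\delta4\log(b/a)=\delta\artanh u$ and $w=\delta u$. Hence
\[
c-w=\delta\int_0^u\frac{r^2\,dr}{1-r^2}
=\frac{\delta^4}{s^6}\int_0^1\frac{t^2\,dt}{1-t^2u^2}.
\]
The last integral lies between $1/3$ and $1/(3(1-u^2))$, and $1-u^2=4\sqrt{ab}/s^2$. Summing over $k$ proves part~1.
\hfill$\square$

\subsubsection{The noncommuting example}

Here $\hat\rho=|\varepsilon|/2$ and $Q=5\varepsilon^2/16$, so \eqref{eq:second} gives
\[
C-\|\Delta\mu\|^2=\tfrac5{16}\varepsilon^2+O(|\varepsilon|^3).
\]
The $2\times2$ matrix $A=\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2}$ has trace $17$ and determinant $16-4\varepsilon^2$. Therefore
\[
(\Tr A^{1/2})^2=\Tr A+2\sqrt{\det A}=25-\varepsilon^2+O(\varepsilon^4).
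\]
By \eqref{eq:W}, $W_2^2-\|\Delta\mu\|^2=10-2\Tr A^{1/2}=\varepsilon^2/5+O(\varepsilon^4)$. Subtracting proves part~2.
\hfill$\square$

\end{document}
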